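# Singular Values and the Order of Jumps in the Cyclic Algorithm for Split Feasibility Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $(x_n)$ be generated by Xu's cyclic projection algorithm for a consistent multiple-sets split feasibility problem, whose operator $A$ has rank at least two and acts on an infinite-dimensional real Hilbert space. We ask which positive sequences can be lower bounds for successive jumps of $(Ax_n)$. Let $\sigma_N^2$ be the sum of the squares of the first $N$ singular values of $A$. A nonincreasing sequence $(a_k)$ occurs in some order if and only if $a_N=O(\sigma_N/\sqrt N)$, and in every order if and only if $\sum_{k\le N}a_k^2=O(\sigma_N^2)$. For Hilbert–Schmidt $A$ and a prescribed order, we give a necessary condition which is sufficient up to a doubly logarithmic factor, and we show that this factor cannot simply be omitted.

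## 1 Introduction

The multiple-sets split feasibility problem (MSSFP) [6] asks for a point of

$$\Omega=\{x\in\mathcal H:\ x\in C_i,\ Ax\in Q_i,\ i=1,\dots,p\},\tag{1.1}$$

where $C_i$ and $Q_i$ are closed convex subsets of real Hilbert spaces $\mathcal H$ and $\mathcal K$, and $A:\mathcal H\to\mathcal K$ is a nonzero bounded linear operator.

Extending work of Censor and Segal [7], Xu [17] introduced a cyclic algorithm for split common fixed points of cutters. For the MSSFP it reads

$$x_{n+1}=P_{C_{[n]}}\big[x_n+\gamma A^*(P_{Q_{[n]}}-I)Ax_n\big],\qquad 0<\gamma<2/\|A\|^2,\tag{1.2}$$

with $[n]=n \bmod p\in\{1,\dots,p\}$. The case $p=1$ is Byrne's CQ algorithm [5]. Xu proved that if $\Omega\neq\emptyset$, then $\sum\|x_{n+1}-x_n\|^2<\infty$ and $(x_n)$ converges weakly. In particular, $(Ax_n)$ converges in norm when $A$ is compact.

Some limits to improving this are known. Norm convergence of $(x_n)$ can fail, by Hundal's example [12]; see also [16, 4]. The exponent $2$ cannot be lowered for alternating projections [3]. On the positive side, Badea and Seifert [2] proved that, for cyclic projections onto subspaces, the displacements over full cycles form an unconditionally convergent series. In finite dimensions, bounded self-contracted curves, among them proximal sequences, have finite length [8]. These results do not describe what an operator $A$ sees of a nonlinear orbit that converges only weakly.

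We study this through the jumps $\|Ax_{n_k}-Ax_{m_k}\|$ over successive time intervals, as is done for ergodic averages [1, 13]. Call a positive sequence *attainable* if it bounds such jumps from below for some consistent problem. Suppose that

$$\dim\mathcal H=\infty,\qquad \operatorname{rank}A\ge2,\tag{1.3}$$

and let $\sigma_N^2=s_1^2+\dots+s_N^2$, where the $s_k$ are the singular values of $A$. We prove that, for every $p$, every $\gamma$ in (1.2), and every nonincreasing positive sequence $(a_k)$,

$$\text{some permutation of }(a_k)\text{ is attainable}\iff a_N=O(\sigma_N/\sqrt N),\tag{1.4}$$

$$\text{every permutation of }(a_k)\text{ is attainable}\iff \sum_{k\le N}a_k^2=O(\sigma_N^2).\tag{1.5}$$

Thus the order of the jumps matters. Already for $\mathcal K=\mathbb R^2$, the sequence $(k^{-1/2})$ is attainable, while one of its permutations is not. Estimates for the number of large jumps cannot detect this.

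The paper is arranged as follows. Section 2 contains notation and auxiliary lemmas. In Section 3 we first prove an upper bound that depends on the direction of time, and then construct orbits to obtain (1.4) and (1.5). Next we treat a prescribed order when $A$ is Hilbert–Schmidt. We end with two applications: the worst-case total size of $N$ jumps, and a Schatten class criterion for finite $q$-variation of $(Ax_n)$.

## 2 Preliminaries

We fix $A$, $p$ and $\gamma$, and use the following notation:

- $\kappa=\min\{1,\,2-\gamma\|A\|^2\}$;
- $s_k=\inf\{\|A-F\|:\operatorname{rank}F<k\}$ and $\sigma_N=(\sum_{k\le N}s_k^2)^{1/2}$, where $A$ need not be compact;
- $u\otimes y$ is the operator $x\mapsto\langle x,y\rangle u$;
- $\langle\cdot,\cdot\rangle_{HS}$ is the Hilbert–Schmidt inner product, so that $\langle u\otimes y,u'\otimes y'\rangle_{HS}=\langle u,u'\rangle\langle y,y'\rangle$;
- $\rightharpoonup$ denotes weak convergence.

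Recall that $P_Cx$ is the unique point of $C$ with

$$\langle x-P_Cx,\ z-P_Cx\rangle\le0,\qquad z\in C.\tag{2.1}$$

**Definition 2.1.** An *orbit* is a sequence generated by (1.2), for some $x_1$ and some sets with $\Omega\ne\emptyset$. Its *radius* is $R=d(x_1,\Omega)$. Given integers $1\le m_1<n_1\le m_2<n_2\le\cdots$, the numbers

$$J_k=\|Ax_{n_k}-Ax_{m_k}\|$$

are called *successive jumps*. A positive sequence $(a_k)$ is *attainable* if some orbit has successive jumps with $J_k\ge a_k$ for all $k$.

Dilating the sets and $x_1$ dilates the orbit. Hence constant factors do not affect attainability.

**Lemma 2.2** ([10, 11]). *(i) For a nonnegative sequence $(\alpha_n)_{n\ge1}$, put $\alpha_t^*=\max_{s\le t}(t-s+1)^{-1}\sum_{n=s}^t\alpha_n$. Then $\|\alpha^*\|_q\le\frac q{q-1}\|\alpha\|_q$ for $1<q<\infty$.*

*(ii) For finitely many vectors $\xi_i,\zeta_l$ in a Hilbert space,*

$$\Big|\sum_{i,l}\frac{\langle\xi_i,\zeta_l\rangle}{l-i+1/2}\Big|\le\pi\Big(\sum_i\|\xi_i\|^2\Big)^{1/2}\Big(\sum_l\|\zeta_l\|^2\Big)^{1/2}.$$

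Part (i) is the Hardy–Littlewood maximal inequality. Part (ii) is a form of Hilbert's inequality; the symbol of this Toeplitz matrix has modulus $\pi$.

**Lemma 2.3.** *Assume (1.3), and set $\omega_1=s_1/2$ and $\omega_l=s_{2l}/2$ for $l\ge2$. There are a unit vector $u_0$ with $A^*u_0\ne0$, mutually orthogonal infinite-dimensional closed subspaces $E_0,E_1,\dots$ of $(A^*u_0)^\perp$, and unit vectors $v_l\in E_l$ $(l\ge1)$ such that*

$$\|Ax\|\ge\omega_l|\langle x,v_l\rangle|,\qquad x\in\mathcal H.\tag{2.2}$$

*Moreover, $\Theta_N:=\sum_{l\le N}\omega_l^2\ge\sigma_N^2/12$.*

*Proof.* If $\|u\|=1$ and $\|A^*u\|\ge\omega_l>0$, then $v_l=A^*u/\|A^*u\|$ satisfies (2.2). Choose $v_1$ in this way. Since $\operatorname{rank}A\ge2$, we can choose $u_0$ with $0\ne A^*u_0\perp v_1$.

We extend $v_1$ to an orthonormal sequence $v_1,v_1',v_2,v_2',\dots$ in $(A^*u_0)^\perp$. When $v_l$ is to be chosen, the orthogonality requirements impose $2l-1$ linear conditions on $u$. On the resulting subspace $A^*$ has norm at least $s_{2l}$, so a suitable $u$ exists if $\omega_l>0$. If $\omega_l=0$, any admissible $v_l$ will do. The $v_l'$ are arbitrary. Distributing the $v_l'$ among infinitely many infinite sets gives the spaces $E_l$.

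Finally, $\sigma_N^2\le3s_1^2+2\sum_{l=2}^Ns_{2l}^2\le12\Theta_N$. $\square$

## 3 Main results

We begin with the upper bound. A sequence is self-contracted (see [8]) if $\|x_n-x_m\|$ is nonincreasing in $n$ for $n\le m$. Orbits have this property up to an error of product form. For an orbit, write $D(n,m)=\|x_n-x_m\|^2$.

**Lemma 3.1.** *An orbit of radius $R$ lies in a ball of radius $R$. There are nonnegative sequences $\alpha,\beta$ with $\Lambda:=\|\alpha\|_2\|\beta\|_2\le8pR^2/\kappa$ and*

$$D(n+1,m)\le D(n,m)+\alpha_n\beta_m,\qquad n,m\ge1.\tag{3.1}$$

*Proof.* Let $r=(I-P_Q)A$, with $Q$ closed and convex. By (2.1), $\langle r(x),Ay-Ax\rangle\le\langle r(x),r(y)-r(x)\rangle$. Hence

$$\|x-\gamma A^*r(x)-y\|^2\le\|x-y\|^2+2\gamma\|r(x)\|\|r(y)\|-\gamma(2-\gamma\|A\|^2)\|r(x)\|^2.$$

With $A=I$ and $\gamma=1$, this also covers a projection step.

Put $f_i(y)=\sqrt\gamma\,d(Ay,Q_i)$ and $h_i(y)=d(y,C_i)$, and let $x_n'$ be the point in brackets in (1.2). Define

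$$\alpha_n=\big(f_{[n]}(x_n)^2+h_{[n]}(x_n')^2\big)^{1/2},\qquad b(y)=\max_i\big(f_i(y)^2+h_i(y)^2\big)^{1/2}.$$

Combining the two steps gives

$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2+2\alpha_nb(y)-\kappa\alpha_n^2.$$

The choice $y=P_\Omega x_1$ gives the first assertion and $\|\alpha\|_2^2\le R^2/\kappa$.

The path $x_n,x_n',x_{n+1}$ has length at most $\sqrt3\,\alpha_n$. Let $S_m=\sum_{n=m}^{m+p-1}\alpha_n$. Given $i$, take $n\in[m,m+p)$ with $[n]=i$. Both $x_n$ and $x_n'$ are within $\sqrt3S_m$ of $x_m$. Since $f_i$ is $\sqrt2$-Lipschitz and $h_i$ is $1$-Lipschitz, we get $b(x_m)\le S_m+3S_m$. Thus (3.1) holds with $\beta_m=8S_m$, and $\|\beta\|_2\le8p\|\alpha\|_2$. $\square$

The next lemma adapts the splitting into long and short variations used in harmonic analysis [13]. In each integer interval $I_j=[2^j,2^{j+1})$, $j\ge0$, *mark* one index at which $\beta$ is smallest. Let $\bar n$ be the marked index in the interval containing $n$. Put

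$$\delta(m)=\sum_{n<m}\big(D(n+1,m)-D(n,m)\big)_+,$$

and, for successive jumps, put

$$\Delta_k=x_{\bar n_k}-x_{\bar m_k},\qquad e_k=x_{n_k}-x_{m_k}-\Delta_k.$$

**Lemma 3.2.** *We have $\sum_{m\text{ marked}}\delta(m)\le32\Lambda$ and $\sum_k\|e_k\|^2\le480\Lambda$.*

*Proof.* Let $\mu_t=\alpha_t^*\beta_t^*$. By Lemma 2.2(i), $\sum\mu_t\le4\Lambda$.

If $m\in I_j$ is marked and $t\in I_{j+1}$, then $\beta_m\le4\beta_t^*$ and $\sum_{n<m}\alpha_n\le2^{j+2}\alpha_t^*$. By (3.1), $\delta(m)\le2^{j+4}\mu_t$. Averaging over $t$ gives $\delta(m)\le8\sum_{t\in I_{j+1}}\mu_t$, which proves the first bound.

Now let $s<s'$ lie in one $I_j$, and put $\ell=s'-s\le s$. Choose $m\in(s-\ell,s]$ minimizing $\beta$. By (3.1), both $D(s,m)$ and $D(s',m)$ are at most $\beta_m\sum_{s-\ell<n<s'}\alpha_n$. For every $t\in[s,s')$ we have $\beta_m\le2\beta_t^*$ and $\sum_{s-\ell<n<s}\alpha_n\le2\ell\alpha_t^*$. It follows that $\sum_{s-\ell<n<s'}\alpha_n\le3\sum_{s\le t<s'}\alpha_t^*$, and so

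$$D(s,s')\le24\sum_{s\le t<s'}\mu_t.$$

The jumps with both ends in one $I_j$ therefore contribute at most $24\sum\mu_t$ to $\sum\|e_k\|^2$. For the others, $\|e_k\|^2\le2D(m_k,\bar m_k)+2D(n_k,\bar n_k)$. Each $I_j$ contains at most one such $m_k$ and one such $n_k$, so these contribute at most $96\sum\mu_t$. $\square$

**Theorem 3.3.** *Let $J_1,\dots,J_N$ be successive jumps of an orbit of radius $R$. If $0\le c_1\le\dots\le c_N$, then*

$$\sum_{k=1}^Nc_kJ_k\le R\Big(4\sigma_N+108\|A\|\sqrt{p/\kappa}\Big)\|c\|_2.\tag{3.2}$$

*Proof.* We may assume $R>0$. Polarization gives

$$2\langle\Delta_i,\Delta_k\rangle=\big[D(\bar n_i,\bar m_k)-D(\bar m_i,\bar m_k)\big]-\big[D(\bar n_i,\bar n_k)-D(\bar m_i,\bar n_k)\big].\tag{3.3}$$

The total variation of $D(\cdot,m)$ on $[1,m]$ equals $D(1,m)+2\delta(m)\le4R^2+2\delta(m)$. Call $k$ *regular* if $\delta(\bar m_k),\delta(\bar n_k)\le R^2$. The intervals $[\bar m_i,\bar n_i]$, $i<k$, do not overlap and lie in $[1,\bar m_k]$. Hence

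$$\sum_{i<k}|\langle\Delta_i,\Delta_k\rangle|\le6R^2\qquad\text{for regular }k.\tag{3.4}$$

Choose unit vectors $u_k$ with $\langle u_k,A\Delta_k\rangle=\|A\Delta_k\|$, and let $X=\sum_{k\text{ regular}}c_ku_k\otimes\Delta_k$. Since $c_i\le c_k$ for $i<k$,

$$\|X\|_{HS}^2\le\sum_{k\text{ regular}}c_k^2\Big(\|\Delta_k\|^2+2\sum_{i<k}|\langle\Delta_i,\Delta_k\rangle|\Big)\le16R^2\|c\|_2^2.\tag{3.5}$$

The span $E$ of the $\Delta_k$ has dimension at most $N$, so $\|AP_E\|_{HS}\le\sigma_N$. Therefore

$$\sum_{k\text{ regular}}c_k\|A\Delta_k\|=\langle X,AP_E\rangle_{HS}\le4R\sigma_N\|c\|_2.$$

At most $32\Lambda/R^2$ marked indices have $\delta>R^2$, and each is an endpoint of at most two nonzero $\Delta_k$. So the sum of $\|\Delta_k\|^2$ over the irregular $k$ is at most $256\Lambda$. By the Cauchy–Schwarz inequality, these terms and the errors $e_k$ add at most $(16+\sqrt{480})\sqrt\Lambda\,\|A\|\|c\|_2$. Lemma 3.1 now gives (3.2). $\square$

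We next construct orbits. Assume (1.3) and use the notation of Lemma 2.3. Put $e=A^*u_0/\|A^*u_0\|$, and write points of $\mathcal H$ as $u+he$ with $u\perp e$. Take all $Q_i$ equal to the hyperplane $u_0^\perp$ and all $C_i$ equal to one set $C$. Then (1.2) becomes $x_{n+1}=P_CGx_n$, where

$$G(u+he)=u+(1-\theta)he,\qquad\theta=\gamma\|A^*u_0\|^2\in(0,2).$$

Steering an orbit by an ever flatter convex set over a hyperplane is Hundal's idea [12, 16, 4]. In finite dimensions, smooth strongly self-contracted curves were realized as gradient curves in [9]. We need errors that tend to zero as fast as we please.

**Lemma 3.4.** *Let $(w_j)_{j\ge0}$ be a bounded sequence in $e^\perp$ with $0$ as a weak cluster point, and suppose that*

$$\inf_{m\ge j+2}\langle w_{j+1}-w_j,\ w_m-w_{j+1}\rangle>0,\qquad j\ge0.\tag{3.6}$$

*Given $\eta_j>0$, there are a closed convex set $C\ni0$ and integers $n_0<n_1<\cdots$ with $\|(P_CG)^{n_j}w_0-w_j\|\le\eta_j$ for all $j$.*

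*Proof.* Let $K_j=\overline{\operatorname{conv}}\{w_m:m\ge j\}$, so that $0\in K_j$. By (3.6) and (2.1), we may decrease the $\eta_j$ so that they are nonincreasing and

$$P_{K_{j+1}}z=w_{j+1}\quad\text{whenever }\|z-w_j\|\le\eta_j.\tag{3.7}$$

For numbers $1=\varepsilon_0\ge\varepsilon_1\ge\dots>0$ to be chosen, set

$$B_j=\{u+he:\ h\ge\varepsilon_i\,d(u,K_i)\text{ for }0\le i\le j\},\qquad S_j=P_{B_j}G,\qquad C=\bigcap_jB_j.$$

The maps $S_j$ are nonexpansive. We record three facts.

(a) *Each sequence $(S_j^nx)_n$ converges in norm to a point of $K_j$.* For $x=u+he\in B_j$ we have

$$d(S_jx,K_j)^2\le d(x,K_j)^2-\theta(2-\theta)h^2,\qquad d(x,K_j)^2\le(1+\varepsilon_j^{-2})h^2.$$

So the distance to $K_j$ tends to zero. The sequence is also Fejér monotone with respect to $K_j$, and hence it converges.

(b) *If $z\in K_j$, then $S_{j+1}^nz\to\bar z:=P_{K_{j+1}}z$.* Suppose $z=\bar z+s_0\nu$ with $s_0>0$ and $\|\nu\|=1$, and put $\varepsilon=\varepsilon_{j+1}$. The half-space $\{h\ge\varepsilon\langle u-\bar z,\nu\rangle\}$ contains $B_{j+1}$. For $0<s\le s_0$ and $|\vartheta|<1$, the projection of $\bar z+s(\nu+\vartheta\varepsilon e)$ onto this half-space is

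$$\bar z+s'(\nu+\varepsilon e),\qquad s'=s\,\frac{1+\vartheta\varepsilon^2}{1+\varepsilon^2}\in(0,s).$$

This point lies in $B_{j+1}$, because $\bar z+s'\nu$ belongs to $K_j$ and has distance $s'$ from $K_{j+1}$. It is therefore also the projection onto $B_{j+1}$. Apply this once with $\vartheta=0$ and then repeatedly with $\vartheta=1-\theta$.

(c) *For fixed $j$ and $n$, we have $(P_BG)^nw_0\to S_j^nw_0$ as $\varepsilon\to0$, uniformly over closed convex $B$ with $B_j\cap\{h\ge\varepsilon\|u\|\}\subset B\subset B_j$.* Indeed, if $w=P_{B_j}x$, then $w'=w+\varepsilon\|w\|e\in B$. By (2.1),

$$\|P_Bx-w\|^2\le\|x-w'\|^2-\|x-w\|^2\to0.$$

Induction on $n$ and nonexpansiveness give the claim.

Let $z_j=\lim_nS_j^nw_0$. We arrange inductively that $\|z_j-w_j\|\le\eta_j/2$; note that $z_0=w_0$. Choose $n_j$, larger than its predecessors, with $\|S_j^{n_j}w_0-z_j\|\le\eta_{j+1}/4$. Then choose $\varepsilon_{j+1}\le\varepsilon_j$ so that the error in (c), for $n=n_j$, is at most $\eta_{j+1}/4$.

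Since $d(u,K_i)\le\|u\|$, this estimate applies to $B=B_{j+1}$ and to $B=C$, whatever the later choices. For $B=C$ it gives the conclusion at index $j$. For $B=B_{j+1}$ it gives $\|S_{j+1}^{n_j}w_0-z_j\|\le\eta_{j+1}/2$. By (b) and (3.7), $S_{j+1}^nz_j\to w_{j+1}$. Nonexpansiveness then yields $\|z_{j+1}-w_{j+1}\|\le\eta_{j+1}/2$. $\square$

**Lemma 3.5.** *Assume (1.3). Let $g_k\in E_{l(k)}$, with $l(k)\ge1$, satisfy $\|g_k\|\le1$, $\langle g_k,v_{l(k)}\rangle>0$, $\langle g_i,g_m\rangle\ge0$, $g_k\rightharpoonup0$ and*

$$\sum_{i\le t}\ \sup_{m>t}\,\langle g_i,g_m\rangle\le2,\qquad t\ge1.\tag{3.8}$$

*Then some orbit of radius at most $3$ has successive jumps $J_k\ge\frac12\omega_{l(k)}\langle g_k,v_{l(k)}\rangle$.*

*Proof.* We first lift the $g_k$ to a self-contracted sequence of unit vectors. Let $(\varphi_m)=(0,g_1,0,g_2,\dots)$, and for $i<m$ let $h_{i,m}=\sup_{m'\ge m}\langle\varphi_i,\varphi_{m'}\rangle$. Inside $E_0$ take a copy of $\bigoplus_iL^2(0,1)$ and, orthogonal to it, an orthonormal family $\{f_m,f_m':m\ge1\}$.

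Let $\psi_m$ have $i$th component $\mathbf 1_{(0,h_{i,m})}$ for $i<m$ and zero for $i\ge m$. Then

$$\langle\psi_k,\psi_m\rangle=\sum_{i<k}h_{i,m}\quad(k\le m),\qquad\|\psi_m\|^2\le2.$$

Put $y_m=\frac12(\varphi_m+\psi_m+c_mf_m')$, with $c_m>0$ chosen so that $\|y_m\|=1$. Since $h_{k,m}\ge\langle\varphi_k,\varphi_m\rangle$ and $\langle\varphi_{k+1},\varphi_m\rangle\ge0$, we get

$$\langle y_{k+1}-y_k,y_m\rangle\ge0,\qquad\langle y_k,y_m\rangle\le\tfrac34\qquad(k<m).\tag{3.9}$$

Also $\langle y_k,y_m\rangle\to0$ as $m\to\infty$ for each $k$, so $y_m\rightharpoonup0$.

Join $y_k$ to $y_{k+1}$ by the semicircle of unit vectors

$$\frac{1+\cos t}2\,y_k+\frac{1-\cos t}2\,y_{k+1}+\frac{\|y_{k+1}-y_k\|}2\,(\sin t)f_k,\qquad0\le t\le\pi.$$

Divide it into $M_k$ equal arcs, and list all the nodes in order as $z_0,z_1,\dots$. Let $d_j=1-\langle z_j,z_{j+1}\rangle>0$. The sum of the $d_j$ over the $k$th semicircle is at most $\pi^2/(2M_k)$.

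Set $b_j=z_{j+1}-z_j-4d_jz_{j+1}$. We claim that

$$\langle b_j,z-z_{j+1}\rangle=\langle z_{j+1}-z_j,z-z_{j+1}\rangle+4d_j(1-\langle z_{j+1},z\rangle)\ge0$$

for $z=z_m$, $m>j$. Let $z_j,z_{j+1}$ lie on the $k$th semicircle. If $z$ is a later point of that semicircle, both terms are nonnegative. If $z=y_l$ with $l\ge k+2$, then by (3.9) the first term is at least $-d_j$ and the second is at least $d_j$. Every other later node is a convex combination of $y_l$ and $y_{l+1}$, for some $l\ge k+1$, plus a multiple of $f_l\perp b_j$. This proves the claim.

For rapidly increasing $M_k$, define $\rho_j=2\prod_{i\ge j}(1-4d_i)^{-1}$ and $w_j=\rho_jz_j$. Then

$$w_{j+1}-w_j=\rho_jb_j,\qquad w_m-w_{j+1}=\rho_m(z_m-z_{j+1})-(\rho_{j+1}-\rho_m)z_{j+1}.$$

As $\langle b_j,z_{j+1}\rangle=-3d_j$, the infimum in (3.6) is at least $3d_j\rho_j(\rho_{j+1}-\rho_{j+2})>0$.

By taking the $M_k$ large, we ensure that $\rho_0\le3$ and that the factor $\rho_j$ at the node $y_k$ is within any prescribed tolerance of $2$. Lemma 3.4 then gives an orbit that visits, in order, arbitrarily prescribed neighbourhoods of $2y_1,2y_2,\dots$. Its radius is at most $3$, since $0\in\Omega$. Finally, $2y_{2k}-2y_{2k-1}\in g_k+E_0$, so (2.2) gives the required jumps. $\square$

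We can now prove the characterizations stated in the introduction.

**Theorem 3.6.** *Assume (1.3), and let $(a_k)$ be positive and nonincreasing.*

*(i) Some permutation of $(a_k)$ is attainable if and only if $a_N=O(\sigma_N/\sqrt N)$.*

*(ii) Every permutation of $(a_k)$ is attainable if and only if $\sum_{k\le N}a_k^2=O(\sigma_N^2)$.*

*Proof.* (i) For necessity, apply (3.2) with $c_k=1$ to the jumps that carry $a_1,\dots,a_N$. Since $\sigma_N\ge\|A\|$, this gives $Na_N=O(\sqrt N\sigma_N)$.

For sufficiency, suppose first that $(\sigma_N)$ is bounded. The vectors $g_k=v_1/\sqrt k$ satisfy (3.8), because $\sum_{i\le t}i^{-1/2}\le2\sqrt t$. So $(k^{-1/2})$ is attainable, and hence so is $(a_k)$.

In general, take positive integers $L_l$ and list the vectors $v_l/\sqrt k$, $1\le k\le L_l$, first for $l=1$, then for $l=2$, and so on. Lemma 3.5 applies and gives jumps of size at least $\omega_l/(2\sqrt k)$. Given $N$, put

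$$S=\{l\le N:L_l\ge N\},\qquad\varepsilon^2=\frac1{2N}\sum_{l\in S}\omega_l^2.$$

If $\varepsilon>0$, the number of jumps of size at least $\varepsilon/2$ is at least

$$\sum_{l\in S}\min\{L_l,\lfloor\omega_l^2/\varepsilon^2\rfloor\}\ge N.\tag{3.10}$$

Indeed, either one of the minima is $L_l\ge N$, or the sum is at least $2N-|S|$.

If $(\sigma_N)$ is unbounded, then $\Theta_N\to\infty$, and we choose increasing $L_l$ with $\Theta_{L_l}\ge2\Theta_l$. Whenever $L_l<N$ we have $\Theta_l\le\Theta_N/2$, so $\sum_{l\in S}\omega_l^2\ge\Theta_N/2\ge\sigma_N^2/24$. Thus one family of successive jumps contains, for every $N$, at least $N$ jumps of size at least $\sigma_N/(14\sqrt N)$. After a dilation, we can assign to $a_1,a_2,\dots$ in turn distinct jumps that dominate them. The time order of these jumps is the required permutation.

(ii) Suppose the condition fails. Choose $0=N_0<N_1<\cdots$ so that

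$$\sigma_{N_{j+1}}^{-2}\sum_{N_j<k\le N_{j+1}}a_k^2\to\infty,$$

and reverse the order within each block $(N_j,N_{j+1}]$. Each reversed block is nondecreasing, so its terms may serve as the weights in (3.2). If this permutation were attainable, the displayed ratios would be bounded.

Conversely, scale so that $\sum_{k\le N}a_k^2\le\Theta_N/2$ for all $N$. Divide the indices into consecutive nonempty groups, closing the $l$th group as soon as its sum of squares reaches $\omega_l^2$. There may be a last group that never closes.

The first index $k$ of group $l$ satisfies $a_k\le\omega_l$. Otherwise we would have the contradiction

$$\Theta_k\le\Theta_{l-1}+k\omega_l^2<\sum_{i<k}a_i^2+ka_k^2\le2\sum_{i\le k}a_i^2.$$

Hence the sum of squares over group $l$ is at most $2\omega_l^2$. The numbers $a_k/(\sqrt2\,\omega_l)$ in this group are thus among the coordinates of a unit vector of $\ell^2$. Embed $\ell^2$ isometrically in $E_l$ so that this vector goes to $v_l$.

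We obtain an orthonormal sequence $(g_k)$ with $g_k\in E_l$ and $\langle g_k,v_l\rangle=a_k/(\sqrt2\,\omega_l)$ for $k$ in group $l$. Lemma 3.5 applies to every permutation of it. $\square$

**Remark 3.7.** Let $s_k\asymp k^{-\alpha}$. For $0\le\alpha<1/2$, both conditions say $a_k=O(k^{-\alpha})$, and the order is irrelevant. For $\alpha=1/2$ they say $a_k=O(\sqrt{(\log k)/k})$ and $\sum_{k\le N}a_k^2=O(\log N)$, respectively. For every Hilbert–Schmidt $A$ they say $a_k=O(k^{-1/2})$ and $(a_k)\in\ell^2$.

We now prescribe the order. After scaling and rounding, which do not affect attainability, a bounded positive sequence has the form $a_k=2^{-j_k}$ with integers $j_k\ge1$. We call $j_k$ the *level* of $k$. A *chain* is a finite set of indices along which $a_k$ is nondecreasing.

**Theorem 3.8.** *Assume (1.3), let $A$ be Hilbert–Schmidt, and let $a_k=2^{-j_k}$. All suprema below are over chains $S$.*

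*(i) If $(a_k)$ is attainable, then $\sup_S\sum_{k\in S}a_k^2<\infty$.*

*(ii) If $\sup_S\sum_{k\in S}a_k^2\log(1+j_k)<\infty$, then $(a_k)$ is attainable.*

*(iii) There is a sequence of this form with $\sup_S\sum_{k\in S}a_k^2\le1$ that is not attainable.*

*Proof.* (i) Apply (3.2) to the jumps in a chain, with $c_k=a_k$.

(ii) We construct unit vectors $g_k$ that are orthogonal along chains and whose inner products with $v_1$ are proportional to $a_k$. This is an orthonormal representation in the spirit of Lovász [15]. The additional task is to obtain (3.8).

Let $L_j$ be the least power of two with $L_j\ge4\log_2(j+1)$. Then

$$\sum_{j\ge1}\sum_{d\ge L_j}d\,2^{-d}=\sum_{j\ge1}(2L_j+2)2^{-L_j}\le\frac52\sum_{j\ge1}(j+1)^{-2}\le2.\tag{3.11}$$

Choose $c>0$ so that the weights $w_k=cL_{j_k}a_k^2$ have sum at most $1$ on every chain. For $j\ge1$ and $t\ge0$, let $F_j(t)$ be the largest weight of a chain in $\{k\le t:j_k\ge j\}$, and let $F_0\equiv1$. Then $F_j(t)$ is nonincreasing in $j$ and nondecreasing in $t$. If $j_t=j$, then $F_j(t)-F_j(t-1)=w_t$.

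Take independent Bernoulli variables $\xi_{j,t}$, $j,t\ge1$, with

$$\mathbb P(\xi_{j,t}=1)=\frac{F_j(t)-F_j(t-1)}{F_{j-1}(t)-F_j(t-1)}\qquad(0/0:=0).$$

Set $\tau_0=1$ and $\tau_j=\min\{t\ge\tau_{j-1}:\xi_{j,t}=1\}$, with $\min\emptyset=\infty$. The event $\{\tau_{j-1}\le t\le\tau_j\}$ is independent of $\xi_{j,t}$. Induction on $j$ and $t$ therefore gives $\mathbb P(\tau_j\le t)=F_j(t)$ for $t\ge1$. In particular, $\mathbb P(\tau_{j_k}=k)=w_k$.

Fix $t$, and let $W_\ell=\{\tau_{\ell-1}\le t<\tau_\ell\}$. Let $i\le t<m$ and $j<\ell\le j'$. The events $W_\ell$ and $\{\tau_j=i\}$ depend only on the variables with time index at most $t$. On $W_\ell$, the event $\{\tau_{j'}=m\}$ is determined by the remaining variables. Decomposing according to $\ell$, and omitting null events, we get

$$\mathbb P(\tau_j=i,\ \tau_{j'}=m)\le\mathbb P(\tau_{j'}=m)\sum_{j<\ell\le j'}\mathbb P(\tau_j=i\mid W_\ell).\tag{3.12}$$

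Independently, take a uniformly distributed $2$-adic integer $U$, and call level $j$ *active* if $U\equiv j\pmod{L_j}$. This has probability $1/L_j$. Two active levels $j<j'$ differ by at least $L_j$, because $L_j$ divides $L_{j'}$.

The event $Z_k=\{\tau_{j_k}=k\text{ and }j_k\text{ is active}\}$ has probability $ca_k^2$. Put $g_k=\mathbf 1_{Z_k}/(\sqrt c\,a_k)$, and embed the separable space $L^2(\mathbb P)$ isometrically in $E_1$, sending $\mathbf 1$ to $v_1$. Then $\|g_k\|=1$, $\langle g_k,v_1\rangle=\sqrt c\,a_k$, and all inner products are nonnegative. Each level occurs only finitely often, so $\mathbb P(Z_k)\to0$ and $g_k\rightharpoonup0$.

Let $i\le t<m$, $j=j_i$ and $d=j_m-j_i$. Since $(\tau_j)$ is nondecreasing and active levels are separated, $\langle g_i,g_m\rangle=0$ unless $d\ge L_j$. In that case (3.12) gives

$$\langle g_i,g_m\rangle\le\frac{\mathbb P(\tau_j=i,\ \tau_{j_m}=m)}{L_{j_m}\,c\,a_ia_m}\le2^{-d}\sum_{j<\ell\le j+d}\mathbb P(\tau_j=i\mid W_\ell).$$

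Bound the supremum over $m$ by the sum over $d\ge L_j$, and then sum over the indices $i\le t$ of level $j$. The result is at most $\sum_{d\ge L_j}d2^{-d}$. By (3.11), condition (3.8) holds, and Lemma 3.5 completes the proof of (ii).

(iii) For $d$ a power of $4$ and $L\ge1$, we define a finite *pattern* made of blocks $(l,b)$, $1\le l\le d$, $1\le b\le L$. The blocks are ordered first by $b$ and then by $l$. Block $(l,b)$ has $N_{l,b}=4^{j(l,b)}/d$ terms, all of level

$$j(l,b)=j_0+2L(d-l)+b.$$

Concatenate the patterns for all pairs $(d,L)$. Each time, take $j_0$ larger than all earlier levels and with $4^{j_0}\ge d$. A chain lies in one pattern and meets at most one block for each $l$. Each block has sum of squares $1/d$, so every chain has sum of squares at most $1$.

Suppose an orbit of radius $R$ attains this sequence. Fix $d$ and, in the notation of the proof of Theorem 3.3, put

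$$X_{l,b}=N_{l,b}^{-1/2}\sum_{k\in(l,b)}u_k\otimes\Delta_k.$$

As $L\to\infty$, the pattern moves to infinity. By Lemma 3.2, the values $\delta(\bar m_k),\delta(\bar n_k)$ tend to zero uniformly on it, and the sum of $\|e_k\|^2$ over it tends to zero. So, by (3.4) and (3.5), for large $L$,

$$\|X_{l,b}\|_{HS}\le4R,\qquad\langle X_{l,b},A\rangle_{HS}\ge d^{-1/2}-o(1),$$

$$|\langle X_{l,b},X_{l',b'}\rangle_{HS}|\le6R^2(N_{l',b'}/N_{l,b})^{1/2}\le6R^22^{-L}\qquad(l<l',\ b\le b').$$

Along a subsequence of $L$, all inner products among $A$ and the $X_{l,b}$ converge. The limits are the inner products of vectors $\hat A$ and $\chi_{l,b}$ ($l\le d$, $b\ge1$) in some Hilbert space. Let $\chi_l$ be weak limits, along a common subsequence, of the means $n^{-1}\sum_{b\le n}\chi_{l,b}$. The $\chi_l$ are mutually orthogonal, and $\langle\sum_l\chi_l,\hat A\rangle\ge\sqrt d$. Hence

$$\sum_l\|\chi_l\|^2\ge3cd,\qquad c:=\frac1{3\|A\|_{HS}^2}.$$

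Fix an integer $h\ge16R^2/c$. The means of the moving averages $h^{-1}\sum_{i=0}^{h-1}\chi_{l,b+i}$ have the same weak limits $\chi_l$. By convexity and weak lower semicontinuity, there is a $b$ with

$$\sum_l\Big\|\frac1h\sum_{i=0}^{h-1}\chi_{l,b+i}\Big\|^2>2cd.$$

The diagonal terms contribute at most $cd$. So there are $b_1<b_2<b_1+h$ with $\sum_l\langle\chi_{l,b_1},\chi_{l,b_2}\rangle>cd$. As each term is at most $16R^2$, the set $Y$ of those $l$ whose term exceeds $c/2$ satisfies

$$|Y|\ge cd/(32R^2).\tag{3.13}$$

Put $\eta=c2^{-h}/6$, which does not depend on $d$. Take $L$ in the subsequence so large that $\langle X_{l,b_1},X_{l,b_2}\rangle_{HS}>c/2$ for $l\in Y$, and $\delta\le\eta$ at all marked endpoints of the pattern. Since $N_{l,b_2}\le4^{h-1}N_{l,b_1}$, for each $l\in Y$ there is a $k\in(l,b_2)$ with

$$\sum_{i\in(l,b_1)}|\langle\Delta_i,\Delta_k\rangle|\ge6\eta.$$

Let $t_l$ and $t_l'$ be the first and last marked endpoints of block $(l,b_1)$. By (3.3), for some $r_l\in\{\bar m_k,\bar n_k\}$ the function $D(\cdot,r_l)$ has variation at least $6\eta$ on $[t_l,t_l']$. Its total increase on $[1,r_l]$ is at most $\eta$, so it drops by at least $4\eta$ from $t_l$ to $t_l'$. Let $\vartheta_l$ be the mean of its values at these two times. For $i,l\in Y$ we get

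$$D(t_i,r_l)-\vartheta_l\ge\eta\quad(i\le l),\qquad D(t_i,r_l)-\vartheta_l\le-\eta\quad(i>l).$$

We finish with the classical Hilbert matrix argument for triangular truncation [14]. Translate the orbit into the ball of radius $R$ about $0$. Then

$$D(t_i,r_l)-\vartheta_l=\big\langle(x_{t_i},\|x_{t_i}\|^2,1),\ (-2x_{r_l},1,\|x_{r_l}\|^2-\vartheta_l)\big\rangle$$

is an inner product of vectors bounded in terms of $R$. Relabel $Y$ in increasing order as $1,\dots,n$. Lemma 2.2(ii) gives

$$\eta\log n!\le\eta\sum_{i,l\le n}\frac1{|l-i+1/2|}\le C(R)\,n.$$

Thus $n$ is bounded independently of $d$, which contradicts (3.13). $\square$

**Remark 3.9.** The factor $\log(1+j_k)$ has the order of $\log\log(1/a_k)$ for small $a_k$. Part (iii) shows that it cannot be replaced by a constant. We do not claim that it is the smallest possible factor.

We close with two applications. The first shows how the number $p$ of sets enters the worst case.

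**Corollary 3.10.** *Assume (1.3). Let $V_N$ be the supremum of $J_1+\dots+J_N$ over successive jumps of orbits of radius at most $1$, and let*

$$M_N=\min\big\{N\|A\|,\ \sqrt N\,\sigma_N+\sqrt{pN}\,\|A\|\big\}.$$

*Then $M_N/60\le V_N\le108\,\kappa^{-1/2}M_N$ for all $N$ and $p$.*

*Proof.* The upper bound follows from (3.2) and $J_k\le2\|A\|$. Taking every $L_l=N$ in (3.10) gives $N$ jumps of size at least $\sigma_N/(10\sqrt N)$, with radius at most $3$. So $V_N\ge\sqrt N\sigma_N/30$, which settles the case $p=1$.

For $p\ge2$, take $Q_i=\mathcal K$, a unit vector $x_1\perp v_1$, and $\phi=(p\max\{p,N\})^{-1/2}$. Let $C_i$ be the line through $0$ in the plane of $x_1$ and $v_1$ at angle $\phi\min\{i,p-i\}$ from $x_1$. During the first $N$ cycles, $\|x_n\|\ge\cos^{Np}\phi\ge1/2$. In each cycle the angle moves from $0$ to $\lfloor p/2\rfloor\phi\in[p\phi/3,1/2]$. By (2.2),

$$V_N\ge\tfrac1{14}\|A\|Np\phi=\tfrac1{14}\|A\|\min\{N,\sqrt{pN}\}.$$

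The two lower bounds together give the result. $\square$

**Corollary 3.11.** *Assume (1.3), and let $1\le q<\infty$. Then $(Ax_n)$ has finite $q$-variation for every orbit (that is, $\sum_kJ_k^q$ is bounded over all successive jumps of that orbit) if and only if $q>2$ and $\sum_ks_k^q<\infty$.*

*Proof.* By (3.2), the $k$th largest of finitely many successive jumps of a given orbit is $O(\sigma_k/\sqrt k)$, uniformly in the choice of times. By Theorem 3.6(i), some permutation of the nonincreasing sequence $(\sigma_k/\sqrt k)$ is attainable. The property is therefore equivalent to $\sum_k(\sigma_k^2/k)^{q/2}<\infty$.

Since $\sigma_k^2/k\ge\max\{s_k^2,s_1^2/k\}$, this forces $q>2$ and $\sum s_k^q<\infty$. The converse follows from Lemma 2.2(i) with exponent $q/2$. $\square$

**Remark 3.12.** The restrictions above rely on the operators being projections. For the general cutters of [17, Theorem 3.3], under (1.3), every positive null sequence bounds the successive jumps of some $(Ax_n)$ from below.

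To see this, take the cutters on $\mathcal K$ to be the identity. Regard complex $\ell^2$ as a real subspace of $\mathcal H$, with $x_1=(2^{-j})_{j\ge1}$ a multiple of $v_1$. On $\mathcal H$ use the single operator that multiplies the $j$th coordinate by $\zeta_j=(1+e^{2\pi\mathrm i/M_j})/2$ and fixes the orthogonal complement. It is linear and firmly nonexpansive, and

$$\langle x_{n+1},x_1\rangle=\sum_j4^{-j}\operatorname{Re}\zeta_j^n.$$

Given integers $N_j$, choose the $M_j$ successively large. At $n=M_j,2M_j,\dots,(N_j+1)M_j$, the earlier terms are negligible, the $j$th term alternates near $\pm4^{-j}$, and the later terms total at most $4^{-j}/3$ in absolute value. This gives $N_j$ successive oscillations of size at least $4^{-j}$, for $j=1,2,\dots$ in turn. Since the $N_j$ are arbitrary, (2.2) and a dilation prove the assertion.

## References

[1] J. Avigad and J. Rute, Oscillation and the mean ergodic theorem for uniformly convex Banach spaces, arXiv:1203.4124.

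[2] C. Badea and D. Seifert, Ritt operators and convergence in the method of alternating projections, *J. Approx. Theory*, 205 (2016), 133–148.

[3] H.H. Bauschke and T.T. Tung, The Güntürk–Thao theorem revisited: polyhedral cones and limiting examples, arXiv:2601.07002.

[4] H.H. Bauschke and T.T. Tung, A family of alternating projection examples whose Cesàro means fail to converge strongly, arXiv:2611.14829.

[5] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, *Inverse Problems*, 18 (2002), 441–453.

[6] Y. Censor, T. Elfving, N. Kopf and T. Bortfeld, The multiple-sets split feasibility problem and its applications for inverse problems, *Inverse Problems*, 21 (2005), 2071–2084.

[7] Y. Censor and A. Segal, The split common fixed point problem for directed operators, *J. Convex Anal.*, 16 (2009), 587–600.

[8] A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, arXiv:1211.3227.

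[9] E. Durand-Cartagena and A. Lemenant, Self-contracted curves are gradient flows of convex functions, *Proc. Amer. Math. Soc.*, 147 (2019), 2517–2531.

[10] G.H. Hardy and J.E. Littlewood, A maximal theorem with function-theoretic applications, *Acta Math.*, 54 (1930), 81–116.

[11] G.H. Hardy, J.E. Littlewood and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.

[12] H.S. Hundal, An alternating projection that does not converge in norm, *Nonlinear Anal.*, 57 (2004), 35–61.

[13] R.L. Jones, A. Seeger and J. Wright, Strong variational and jump inequalities in harmonic analysis, *Trans. Amer. Math. Soc.*, 360 (2008), 6711–6742.

[14] S. Kwapień and A. Pełczyński, The main triangle projection in matrix spaces and its applications, *Studia Math.*, 34 (1970), 43–68.

[15] L. Lovász, On the Shannon capacity of a graph, *IEEE Trans. Inform. Theory*, 25 (1979), 1–7.

[16] E. Matoušková and S. Reich, The Hundal example revisited, *J. Nonlinear Convex Anal.*, 4 (2003), 411–427.

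[17] H.K. Xu, A cyclic algorithm for the split common fixed point problem in Hilbert spaces, manuscript.
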